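# AGD without Monotonicity: Its Exact Bias, a Sharp Switching Threshold, and Faster Rates under Asymmetric Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The AGD optimizer of Yue et al. builds its preconditioner from differences of successive gradients. Its non-convex guarantee of $O(\log T/\sqrt T)$ assumes bounded stochastic gradients and a preconditioner that never decreases. We remove both assumptions and determine what AGD then does. Under i.i.d. additive noise with a finite moment of any positive order, AGD finds stationary points of a linearly tilted objective, provided that objective is bounded below. The tilt depends only on the noise law and the hyperparameters. We also find the exact switching threshold above which AGD converges on the original objective for all bounded stochastic gradients. Finally, we cancel the tilt online, with no additional gradient queries. For i.i.d. noise with a finite $p$-th moment, $1<p\le2$, and no symmetry, the corrected method has expected squared gradient norm $O(T^{-\min\{1/2,\,2(p-1)/p\}})$. This extends to noise whose scale depends on the iterate. For every $p<2$ the rate improves polynomially on the general heavy-tailed rate $T^{-2(p-1)/(3p-2)}$, and for $p\le4/3$ it is minimax optimal.

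## 1 Introduction

We study the problem

$$\min_{w\in\mathbb R^n}f(w),$$

where $f$ is smooth and possibly non-convex. At step $t$ the optimizer receives $g_t=\nabla f(w_t)+\zeta_t$, with independent noise vectors $\zeta_t$. An adaptive optimizer makes the update

$$w_{t+1}=w_t-\alpha_t\,m_t/v_t,$$

where $m_t$ averages past gradients and $v_t$ is a diagonal preconditioner. In AGD [1], $v_t$ comes from a moving average $b_t$ of squared differences of $m_t$ and is floored at a threshold $\delta$.

Theorem 1 of [1] gives $\min_{t\le T}\mathbf E\|\nabla f(w_t)\|^2=O(\log T/\sqrt T)$ when $g_t$ is bounded and $b_t\le b_{t+1}$. Its authors point out that the second condition can fail and that enforcing it may hurt performance. Without it, $m_t$ and $v_t$ stay correlated and the update can be biased.

This paper computes that bias. Differences do not see a constant shift, so $v_t$ is close to the preconditioner that AGD would compute from the noise alone. To leading order, the bias is therefore the same at every point, and the whole run can be used to estimate it. Table 1 compares the resulting guarantees with earlier ones.

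**Table 1.** Rates for the squared gradient norm. The last three rows use $\alpha_t=\alpha/\sqrt T$. The schedule $\alpha/\sqrt t$ costs at most a factor $\log T$.

| Method | Noise | Further condition | Rate |
|---|---|---|---|
| AGD [1] | bounded, independent | $b_t$ non-decreasing | $\log T/\sqrt T$ |
| Clipped or normalized SGD [8, 9] | $p$-th moment | none | $T^{-2(p-1)/(3p-2)}$ |
| Nonlinear SGD [11] | heavy-tailed, with a density | symmetry, or one exact gradient | $\tilde O(T^{-1/2})$ |
| AGD, Corollary 1 | i.i.d., any moment | measured on the tilted objective | $T^{-1/2}$ |
| AGD, Theorem 2 | $g_t$ bounded by $G$ | $\delta\ge\kappa G$ | $T^{-1/2}$ |
| Corrected AGD, Theorem 3 | i.i.d. up to scale, $p$-th moment | bounded density if the scale varies | $T^{-\min\{1/2,\,2(p-1)/p\}}$ |

The paper makes three contributions.

- We analyze unmodified AGD for all fixed $\beta_1,\beta_2\in(0,1)$ and $\delta>0$, without monotonicity or bounded noise. The bias term in the bound is exact.
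- We show that monotonicity can be deleted from the guarantee of [1] if and only if $\delta\ge\kappa(\beta_1,\beta_2)G$. For the default parameters, $0.1052<\kappa<0.1055$.
- We give a correction that recovers the bounded-noise rate for asymmetric noise with only a $4/3$-th moment, and the optimal rate for lower moments. At $p=4/3$, the number of queries needed for gradient norm $\epsilon$ falls from $\epsilon^{-6}$ to $\epsilon^{-4}$.

### Notation

Products, quotients, absolute values, maxima, medians and inequalities of vectors are taken elementwise. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_a^2=\sum_i a_ix_i^2$ for a positive vector $a$. The initial point $w_1$ is deterministic, and $\mathcal F_t=\sigma(\zeta_1,\dots,\zeta_t)$. We write

$$x_t=\nabla f(w_t),\qquad S=\sum_{t\le T}\alpha_t,\qquad Q=\sum_{t\le T}\alpha_t^2 .$$

The initial gap of the tilted objective $f+\langle c,\cdot\rangle$ is

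$$\Delta_c=\sup_w\{f(w_1)-f(w)+\langle c,w_1-w\rangle\}.$$

The constants $C>0$ and $\theta\in(0,1)$ may change from line to line. They depend on $\alpha,\beta_1,\beta_2,\delta$ and the constants in the assumptions, but never on $n$, $t$ or $T$.

## 2 Related work

Reddi et al. [2] showed that rare large gradients can make Adam fail, and they repaired it by forcing monotonicity. General guarantees for unmodified Adam take $\beta_2$ close to one and leave an error floor when it is fixed [3, 4]. A similar floor appears for variance-normalized momentum [5]. Dereich and Jentzen [6] describe Adam with fixed parameters through an averaged vector field and prove convergence to its attracting zeros. We use the same viewpoint. For AGD the field turns out to be a preconditioned gradient field, which permits a global non-convex theorem. ADOPT [7] avoids the bias by using a lagged denominator.

Under a $p$-th noise moment, clipping and normalization attain the rate $T^{-2(p-1)/(3p-2)}$ [8, 9]. This is optimal when the noise law may depend arbitrarily on the query [8]. Recent work studies Adam under the same moment condition [10]. Closest to our Theorem 3, Armacki et al. [11] obtain $\tilde O(T^{-1/2})$ for symmetric noise, and for asymmetric noise when an exact gradient at a reference point is supplied. Their mini-batch replacement for that gradient has a query complexity close to the general bound. Diakonikolas et al. [12] exploit query-independent noise through shift estimation in a list-decoding model. A statistical precedent for our approach is that asymmetric errors bias only the intercept in robust regression [13].

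Our proofs use three classical tools: Gordin's martingale decomposition [14], the median of means and its two-point lower bound [15], and the von Bahr–Esseen inequality [16].

## 3 Algorithm

### 3.1 Details of AGD and its correction

**Gradient difference.** Fix $\beta_1,\beta_2\in(0,1)$. For a sequence $y$, put $M_0(y)=0$ and

$$M_t(y)=\frac{1-\beta_1}{1-\beta_1^t}\sum_{j=1}^t\beta_1^{t-j}y_j,\qquad
N_t(y)^2=\frac{1-\beta_2}{1-\beta_2^t}\sum_{j=1}^t\beta_2^{t-j}\big(M_j(y)-M_{j-1}(y)\big)^2 .$$

Both are computed recursively. In each coordinate, $M_t$ is linear and $N_t$ is a seminorm. The quantity $b_t$ of [1] equals $(1-\beta_2^t)N_t(g)^2$. Let $I_k=\{2^k,\dots,2^{k+1}-1\}$.

> **Algorithm 1: Corrected AGD**
>
> **Input:** $\beta_1,\beta_2$, thresholds $\delta_t$, step sizes $\alpha_t$, and $w_1$. Set $o_t=0$ for $t<16$.
>
> **For** $t=1,\dots,T$:
> 1. Query $g_t$ at $w_t$.
> 2. Set $m_t=M_t(g)$ and $v_t=\max(N_t(g),\delta_t)$.
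> 3. Set $w_{t+1}=w_t-\alpha_t(m_t/v_t-o_t)$.
> 4. If $t$ is the last index of $I_k$ with $k\ge1$, set $\hat o_k=2^{-k}\sum_{j\in I_k}(m_j/v_j-g_j/v_{j-1})$. If also $k\ge3$, set $o_j=\operatorname{med}(\hat o_k,\hat o_{k-1},\hat o_{k-2})$ for $j\in I_{k+1}$.

Taking $o_t\equiv0$ and $\delta_t\equiv\delta$ gives exactly the algorithm of [1], which we call AGD.

**Tilt.** Applying the same filters to the noise alone defines

$$z_t=M_t(\zeta),\qquad u_t=\max(N_t(\zeta),\delta_t),\qquad a_t=\mathbf E[1/u_t],\qquad \lambda_t=\frac{\mathbf E[z_t/u_t]}{a_t}.$$

None of these depends on $f$. For two-sided sequences, the stationary filters are

$$M_t^\infty=(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}y_j,\qquad
(N_t^\infty)^2=(1-\beta_2)\sum_{j\le t}\beta_2^{t-j}(M_j^\infty-M_{j-1}^\infty)^2 .$$

For i.i.d. noise, let $z,u,a,\lambda$ be defined as above from $M_0^\infty$, $N_0^\infty$ and $\lim_t\delta_t$. We call $\lambda$ the *tilt*.

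### 3.2 Comparison with other optimizers

**Comparison with Adam.** Adam's denominator depends on the level of the gradient, so its mean direction is nonlinear in $\nabla f$. The mean direction of AGD is asymptotically $a(\nabla f+\lambda)$. The offset $o_t$ estimates $a\lambda$.

**Comparison with ADOPT.** A lagged ratio such as $g_t/v_{t-1}$ has no correlation bias [7], but it inherits the tails of the noise. Algorithm 1 uses this ratio only inside long averages.

**Comparison with symmetrization.** Subtracting a sample drawn at a reference point [11] symmetrizes the noise when its law is the same at both points. When the threshold vanishes, $z/u$ is invariant under rescaling. One offset then works even if the noise scale changes along the path.

## 4 Theoretical analysis

**Theorem 1.** (Convergence without monotonicity) *Assume the following.*

1. *$f$ is bounded below and $\nabla f$ is $L$-Lipschitz.*
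2. *$\|\nabla f(w_t)\|_\infty\le G$ almost surely for all $t\le T$.*
3. *$g_t=\nabla f(w_t)+\zeta_t$, where the $\zeta_t$ are mutually independent and $\mathbf E|\zeta_{t,i}|^p\le\sigma^p$ for some $p>0$.*
4. *Either $\alpha_t=\alpha/\sqrt t$, or $\alpha_t$ is a constant in $(0,\alpha/\sqrt T]$.*

*Then $1/C\le a_t\le1/\delta$, and for every $c\in\mathbb R^n$ AGD satisfies*

$$\sum_{t\le T}\alpha_t\,\mathbf E\Big[\|x_t+c\|_{a_t}^2+\|x_t+\lambda_t\|_{a_t}^2\Big]\le\sum_{t\le T}\alpha_t\|\lambda_t-c\|_{a_t}^2+2\Delta_c+Cn(\sqrt Q+Q),\tag{1}$$

*where $C$ may also depend on an upper bound for $\|c\|_\infty$.*

Appendix A contains the proof. Two comments help to place the result.

First, the noise need not have a mean. If its marginals are symmetric, then $\lambda_t=0$, because reversing all signs preserves $u_t$ and reverses $z_t$.

Second, the monotonicity assumption essentially excludes i.i.d. noise. For bounded i.i.d. noise, arbitrarily long runs of nearly equal values occur infinitely often. With $\alpha_t=\alpha/\sqrt t$, Lemma 1(a) then gives $\liminf_t b_{t,i}=0$ almost surely. So $b_t$ can be non-decreasing for all $t$ only if $g_t\equiv0$.

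**Corollary 1.** *Suppose also that the $\zeta_t$ are identically distributed and $\Delta_\lambda<\infty$. Then*

$$\frac1S\sum_{t\le T}\alpha_t\,\mathbf E\|\nabla f(w_t)+\lambda\|^2\le C\,\frac{\Delta_\lambda+n(\sqrt Q+Q)}{S}.$$

*The right side is $O(\log T/\sqrt T)$ for $\alpha_t=\alpha/\sqrt t$ and $O(1/\sqrt T)$ for $\alpha_t=\alpha/\sqrt T$.*

The proof is in Appendix B. For these two schedules, the weighted average of $\mathbf E\|x_t\|_{a_t}^2$ therefore tends to $\|\lambda\|_a^2$. Hence the bias term in (1) with $c=0$ is attained, including its constant.

We next return to bounded stochastic gradients. Define

$$\kappa=\kappa(\beta_1,\beta_2)=\sup\{N_0^\infty(y):\ y_j\in[-1,1]\text{ for all }j\le0\}.$$

**Theorem 2.** (Sharp switching threshold) *Consider AGD under assumptions 1 and 4, with $\|g_t\|_\infty\le G$ and $\mathbf E[g_t\mid\mathcal F_{t-1}]=\nabla f(w_t)$.*

1. *If $\delta\ge\kappa G$, then $\sum_{t\le T}\alpha_t\mathbf E\|\nabla f(w_t)\|^2\le\delta\Delta_0+Cn(\sqrt Q+Q)$.*
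2. *If $\delta<\kappa G$, there is a one-dimensional instance, with convex $f$ attaining its minimum and i.i.d. additive noise, such that $\inf_{t\ge1}\mathbf E f'(w_t)^2>0$ for every schedule $\alpha/\sqrt t$.*
3. *If $\beta_2\ge\beta_1$, then*
$$\frac{2(1-\beta_1)}{1+\beta_1}\le\kappa\le\frac{1-\beta_1}{\sqrt{\beta_1}},$$
*and the upper bound is an equality when $\beta_2=\beta_1\ge1/2$.*

Appendix C gives the proof. Thus AGD converges on all these problems exactly when $\delta$ forces it asymptotically into its SGD mode. The corrected method needs no such restriction. Put

$$\nu=\min\{1/2,\ 2(p-1)/p\}.$$

**Theorem 3.** (Convergence under asymmetric heavy tails) *Let assumptions 1, 2 and 4 hold. Suppose that*

$$g_t=\nabla f(w_t)+\rho(w_t)\zeta_t,$$

*where the $\zeta_t$ are i.i.d., $\mathbf E\zeta_t=0$, and $\mathbf E|\zeta_{t,i}|^p\le\sigma^p$ for some $p\in(1,2]$. Assume one of the following.*

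- *(A) $\rho\equiv1$ and $\delta_t=\delta$.*
- *(B) $\rho:\mathbb R^n\to[\rho_-,\rho_+]^n$ is $L$-Lipschitz with $\rho_->0$, each $\zeta_{t,i}$ has a density bounded by $D$, $\beta_1^2\le\beta_2$, and $\delta_t=\delta\beta_2^{t/2}$.*

*Then Algorithm 1 satisfies*

$$\sum_{t\le T}\alpha_t\,\mathbf E\|\nabla f(w_t)\|^2\le C\Big(\Delta_0+n(\sqrt Q+Q)+n\sum_{t\le T}\alpha_tt^{-\nu}\Big).$$

The proof is in Appendix D. Dividing by $S$ gives the following rates.

**Corollary 2.** *In Theorem 3, the choice $\alpha_t=\alpha/\sqrt T$ gives $\min_{t\le T}\mathbf E\|\nabla f(w_t)\|^2=O(T^{-\nu})$. The choice $\alpha_t=\alpha/\sqrt t$ gives*

$$\min_{t\le T}\mathbf E\|\nabla f(w_t)\|^2=\begin{cases}O(\log T/\sqrt T),&p\ge4/3,\\ O(T^{-2(p-1)/p}),&p<4/3.\end{cases}$$

These rates hold for every $\alpha,\delta>0$, so the algorithm does not need to know $p,\sigma,L,G$ or $\rho$. With a tuned step size, the gradient bound can be removed too.

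**Corollary 3.** *Drop assumption 2 from Theorem 3, and fix $\varepsilon\in(0,1)$. There are $\eta,C'>0$, independent of $T$, such that the choice $\alpha_t=\eta T^{\nu-1}$ gives*

$$\frac1T\sum_{t\le T}\|\nabla f(w_t)\|^2\le C'T^{-\nu}$$

*with probability at least $1-\varepsilon$.*

Appendix E proves this corollary. The standard lower bound for mean estimation transfers to our setting.

**Theorem 4.** (Lower bound) *Let $p\in(1,2]$. Suppose a possibly randomized algorithm observes only $T$ stochastic gradients and returns $\hat w$. There is an instance with $n=1$, $w_1=0$, $\rho\equiv1$, $L=1$, $G=\sigma=2$, $D=1/2$ and $\Delta_0\le1$, satisfying the conditions on $f$ and the noise in Theorem 3, for which*

$$\mathbf E f'(\hat w)^2\ge\tfrac18(2T)^{-2(p-1)/p}.$$

The proof is in Appendix F. Corollary 2 is therefore minimax optimal in $T$ for $p\le4/3$. For $p>4/3$ it matches the usual finite-variance rate, but we do not prove a matching lower bound within this noise model.

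## 5 Conclusion

Without monotonicity, AGD under i.i.d. additive noise optimizes a tilted objective. For bounded stochastic gradients, a sharp threshold on $\delta$ separates convergence from failure. Because the bias does not depend on the objective, it can be estimated over the whole run, which yields faster rates under asymmetric heavy tails. Our results concern constant $\beta_1$, and the constants are not optimized. The faster rates require the shape of the noise law to stay fixed. By the lower bound of [8], they cannot hold with dimension-free constants for arbitrary query-dependent noise.

# Appendix

## A Proof of Theorem 1

The lemmas allow arbitrary adapted offsets $o_t$, so that Appendix D can reuse them. Assumptions 1, 2 and 4 are in force. The noise is either *additive*, meaning assumption 3 with $\rho\equiv1$ and $\delta_t=\delta$, or as in case (B). Write

$$\rho_t=\rho(w_t),\qquad \beta=\max(\beta_1,\sqrt{\beta_2}),\qquad \omega_k=(1+k)\beta^k,\qquad p'=\min(p,1).$$

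Both step-size schedules satisfy $\alpha_t\le\alpha/\sqrt t$ and $\alpha_t\le\alpha_j\le(1+t-j)\alpha_t$ for $j\le t\le T$.

For a random vector $Z$, define the norm $[Z]_q=(n^{-1}\sum_i\mathbf E|Z_i|^q)^{1/q}$. Call a family of random variables *tame* if each of its moments is bounded by a constant, uniformly over time indices and coordinates. Finite sums, finite products and averages of tame variables are tame. The letter $W$ denotes a nonnegative tame variable. For scalar $Z\ge0$, Hölder's inequality and $\min(1,Z)^8\le Z^{p'}$ give

$$\|W\min(1,Z)\|_{L^4}\le C(\mathbf EZ^{p'})^{1/8}.\tag{2}$$

**Lemma 1.** *For a scalar sequence $y$ and $c\in\mathbb R$:*

*(a) $|M_t(y)-c|+N_t(y)\le C\sum_{j\le t}\omega_{t-j}|y_j-c|+C\beta^t|c|$. The stationary filters satisfy this without the last term.*

*(b) $|y_j-M_t(y)|\le C\beta_2^{-(t-j)/2}N_t(y)$ for $j\le t$, and likewise for the stationary filters. For the one-sided filters, also $|M_t(y)|\le C\beta_2^{-t/2}N_t(y)$.*

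*(c) For two-sided $y$,*
$$|M_t-M_t^\infty|+|N_t-N_t^\infty|\le C\omega_t\max_{1\le j\le t}|y_j|+C\sum_{j\le0}\omega_{t-j}|y_j|.$$

*Proof.* (a) We have $|M_k(y)|\le\sum_{j\le k}\beta^{k-j}|y_j|$. Hence

$$N_t(y)\le\sum_{k\le t}\beta^{t-k}(|M_k|+|M_{k-1}|)\le C\sum_{j\le t}\omega_{t-j}|y_j|.$$

Apply this to $y-c$. The constant sequence $c$ has $M_t=M_t^\infty=c$, $N_t\le\beta^{t-1}|c|$ and $N_t^\infty=0$.

(b) Each increment satisfies $|M_k-M_{k-1}|\le(1-\beta_2)^{-1/2}\beta_2^{-(t-k)/2}N_t$. Moreover,

$$M_j-M_{j-1}=\gamma_j(y_j-M_{j-1})\quad\text{for some }\gamma_j\in[1-\beta_1,1].\tag{3}$$

Use (3) to bound $y_j-M_{j-1}$, and sum the increments from $j$ to $t$ to bound $M_t-M_{j-1}$. The last claim follows by summing from $M_0=0$.

(c) By (a), the entries with $j\le0$ contribute at most the last term, so we may set them to zero. Then $M_k^\infty=(1-\beta_1^k)M_k$. The $k$-th increments of the two filters thus differ by at most $2\beta^{k-1}\max|y_j|$. The weights in $(N_t^\infty)^2$ are $1-\beta_2^t$ times those in $N_t^2$, and $N_t\le2\max|y_j|$. The triangle inequality gives the claim. ∎

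**Lemma 2.** *For any adapted offsets:*

*(a) $1/u_t$, $z_t/u_t$, $1/v_t$ and $m_t/v_t$ are tame, and $a_t\ge1/C$.*

*(b) If $Y_t$ is $1/u_t-a_t$ or $z_t/u_t-a_t\lambda_t$, then $[\mathbf E(Y_t\mid\mathcal F_k)]_2\le C\theta^{t-k}$ for $0\le k\le t$.*

*(c) For i.i.d. noise, $|\lambda|\le C$ and $|a_t-a|+|\lambda_t-\lambda|\le C\theta^t$.*

*Proof.* Fix a coordinate and a moment order $q$. Let $y$ be either $\zeta$ or $g$.

(a) In the additive setting, both reciprocals are at most $1/\delta$. In case (B), $y_j$ has conditional density at most $D'=D\max(1,1/\rho_-)$ given $\mathcal F_{j-1}$. Let $K$ count the consecutive indices $j=t,t-1,\dots,1$ for which $|y_j-M_{j-1}(y)|\le\varepsilon$. Successive conditioning gives $\mathbf P(K\ge k)\le(2D'\varepsilon)^k$. Also

$$\max(N_t(y),\delta_t)\ge c_\varepsilon\beta_2^{K/2}$$

for some $c_\varepsilon>0$. This follows from (3) at $j=t-K$ when $K<t$, and from the value of $\delta_t$ when $K=t$. Choosing $2D'\varepsilon<\beta_2^{q/2}$ bounds the $q$-th moment of the reciprocal.

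For the ratios, let $K'$ count the consecutive indices $j=t,t-1,\dots,1$ with $|\zeta_j|>r$. Then $\mathbf P(K'\ge k)\le(\sigma/r)^{pk}$. If $K'<t$, then $|y_{t-K'}|$ is bounded by a constant $C_r$. For $K'<t$ and for $K'=t$, Lemma 1(b) therefore gives

$$|M_t(y)|\le C_r+C\beta_2^{-K'/2}N_t(y).$$

Divide by $\max(N_t(y),\delta_t)$ and choose $(\sigma/r)^p<\beta_2^{q/2}$. The same arguments show that the stationary variables $1/u$ and $z/u$ are tame.

Finally, Lemma 1(a) gives $\mathbf Eu_t^{p'}\le C$. By Jensen's inequality, $a_t\ge(\mathbf Eu_t^{p'})^{-1/p'}\ge1/C$.

(b) Replace $\zeta_1,\dots,\zeta_k$ by independent copies, and mark the resulting variables with a tilde. Then $\mathbf E(Y_t\mid\mathcal F_k)=\mathbf E(Y_t-\tilde Y_t\mid\mathcal F_k)$. Put $Z=|z_t-\tilde z_t|+|u_t-\tilde u_t|$. By (a),

$$\Big|\frac1{u_t}-\frac1{\tilde u_t}\Big|+\Big|\frac{z_t}{u_t}-\frac{\tilde z_t}{\tilde u_t}\Big|\le W\min(1,Z).\tag{4}$$

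Lemma 1(a) gives $Z\le C\sum_{j\le k}\omega_{t-j}|\zeta_j-\tilde\zeta_j|$. Thus $\mathbf EZ^{p'}\le C\theta^{t-k}$, and (2) applies.

(c) Use (4) with the stationary variables at time $t$ in place of $\tilde z_t,\tilde u_t$. Lemma 1(c) and $|\delta_t-\lim_j\delta_j|\le C\beta^t$ give $\mathbf EZ^{p'}\le C\theta^t$. So $a_t\to a$ and $a_t\lambda_t\to a\lambda$ geometrically. Now use (a). ∎

The next lemma separates the preconditioner from the trajectory.

**Lemma 3.** *Suppose $[o_t]_2\le C$ for all $t$. Then $[w_{t+1}-w_t]_2\le C\alpha_t$, and the error*

$$e_t=\Big|\frac{m_t-x_t}{v_t}-\frac{z_t}{u_t}\Big|+\Big|\frac1{v_t}-\frac1{\rho_tu_t}\Big|$$

*satisfies $[e_t]_1+[e_t]_2^2\le C(\alpha_t+\theta^t)$.*

*Proof.* The step bound follows from Lemma 2(a). Hence $\Gamma_{t,j}=|x_j-x_t|+|\rho_j-\rho_t|$ satisfies

$$\Gamma_{t,j}\le C,\qquad[\Gamma_{t,j}]_2\le2L[w_j-w_t]_2\le C(1+t-j)^2\alpha_t.\tag{5}$$

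Put $r_t=|m_t-x_t-\rho_tz_t|+|v_t-\rho_tu_t|$. Subtracting the fractions in $e_t$ shows that $e_t\le Wr_t/v_t$. Apply Lemma 1(a) to $y_j=g_j-\rho_t\zeta_j$ with $c=x_t$. Since $N_t$ is a seminorm and $|\delta_t-\rho_t\delta_t|\le C\beta^t$, we obtain

$$r_t\le C\beta^t+C\sum_{j\le t}\omega_{t-j}\big(|x_j-x_t|+|\rho_j-\rho_t||\zeta_j|\big).$$

The terms containing $\zeta_j$ occur only in case (B), where $\beta=\sqrt{\beta_2}$. There, Lemma 1(b) and $|\zeta_j|\le(|g_j|+G)/\rho_-$ show that $\beta^{t-j}|\zeta_j|/v_t$ is tame. As $1/v_t$ is also tame,

$$\beta^{t-j}|\zeta_j|/v_t\le W\min(1,\beta^{t-j}|\zeta_j|).$$

Using (2), in both settings we get

$$e_t\le\beta^tW+\sum_{j\le t}V_{t,j}\Gamma_{t,j},\qquad[V_{t,j}]_4\le C\theta^{t-j}.$$

For bounded $\Gamma$, the Cauchy–Schwarz inequality gives

$$[V\Gamma]_1\le[V]_2[\Gamma]_2,\qquad[V\Gamma]_2^2\le C[V]_4^2[\Gamma]_2.\tag{6}$$

Insert (5) and sum over $j$ with the triangle inequality. ∎

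**Lemma 4.** *Let $Y_t$ be as in Lemma 2(b). For $t_0\le t\le t_1$, let $\eta_t\ge0$ be deterministic and non-increasing, and let $\psi_t$ be $\mathcal F_{t-1}$-measurable with $|\psi_t|\le C$. Then*

$$\max_{t_0\le k\le t_1}\Big|\sum_{t=t_0}^k\eta_t\psi_tY_t\Big|\le R_1+R_2,$$

*where $[R_1]_2\le C(\sum_t\eta_t^2)^{1/2}$ and $[R_2]_1\le C\sum_{t<t_1}\eta_t[\psi_{t+1}-\psi_t]_2$.*

*Proof.* Following [14], put $H_k=\sum_{t=k+1}^{t_1}\eta_t\mathbf E(Y_t\mid\mathcal F_k)$. Then $H_{t_1}=0$, and $[H_k]_2\le C\eta_{k+1}$ for $t_0-1\le k<t_1$. The variables $\xi_t=\eta_tY_t+H_t-H_{t-1}$ are martingale differences with $[\xi_t]_2\le C\eta_t$. Summation by parts gives

$$\sum_{t=t_0}^k\eta_t\psi_tY_t=\sum_{t=t_0}^k\psi_t\xi_t+\psi_{t_0}H_{t_0-1}-\psi_kH_k+\sum_{t=t_0}^{k-1}(\psi_{t+1}-\psi_t)H_t.$$

The first three terms give $R_1$, by Doob's $L^2$ inequality and $\max_k|H_k|\le(\sum_kH_k^2)^{1/2}$. The last gives $R_2$, by Cauchy–Schwarz. ∎

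**Lemma 5.** *Suppose $[o_t]_2\le C$. Let $h$ have an $L$-Lipschitz gradient, with $|\nabla h(w_t)|\le C$ for $t\le T$. There is a random variable $R\ge0$ with $\mathbf ER\le Cn(\sqrt Q+Q)$ such that, for all $k\le T$,*

$$h(w_{k+1})+\sum_{t\le k}\alpha_t\Big\langle\nabla h(w_t),\frac{a_tx_t}{\rho_t}+a_t\lambda_t-o_t\Big\rangle\le h(w_1)+R.$$

*Proof.* Smoothness gives

$$h(w_{t+1})\le h(w_t)-\alpha_t\langle\nabla h(w_t),m_t/v_t-o_t\rangle+\tfrac L2\|w_{t+1}-w_t\|^2.$$

Up to an elementwise error of at most $(1+G)e_t$, the ratio $m_t/v_t$ equals

$$\frac{a_tx_t}{\rho_t}+a_t\lambda_t+\frac{x_t}{\rho_t}\Big(\frac1{u_t}-a_t\Big)+\Big(\frac{z_t}{u_t}-a_t\lambda_t\Big).$$

Sum over $t$. By Lemma 3, the quadratic terms and the absolute errors have total expectation at most $Cn(Q+\alpha_1)$, and $\alpha_1\le\sqrt Q$. For the two centered terms, apply Lemma 4 with $\eta_t=\alpha_t$, taking $\psi_t=\nabla h(w_t)x_t/\rho_t$ and $\psi_t=\nabla h(w_t)$ respectively. Both choices are bounded and satisfy $[\psi_{t+1}-\psi_t]_2\le C\alpha_t$. ∎

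To finish the proof of Theorem 1, apply Lemma 5 with $o_t=0$, $\rho_t=1$, $k=T$ and $h=f+\langle c,\cdot\rangle$. We have $h(w_1)-h(w_{T+1})\le\Delta_c$ and

$$2\langle x_t+c,a_t(x_t+\lambda_t)\rangle=\|x_t+c\|_{a_t}^2+\|x_t+\lambda_t\|_{a_t}^2-\|\lambda_t-c\|_{a_t}^2.$$

Taking expectations gives (1). ∎

## B Proof of Corollary 1

Take $c=\lambda$ in (1). By Lemma 2(c), $\|\lambda\|_\infty\le C$, and the first sum on the right is at most $Cn\alpha_1\le Cn\sqrt Q$. Use $a_t\ge1/C$ and divide by $S$. ∎

## C Proof of Theorem 2

**Part 1.** Extend $g$ by zeros to indices $j\le0$. Lemma 1(c) gives $N_t(g)\le\kappa G+C\theta^t$, so $\delta\le v_t\le\delta+C\theta^t$. Since $|m_t/v_t|\le G/\delta$, we have $\|x_t-x_j\|\le C\sqrt n(1+t-j)^2\alpha_t$ for $j\le t$. By unbiasedness,

$$\mathbf E\langle x_t,g_j\rangle=\mathbf E\|x_j\|^2+\mathbf E\langle x_t-x_j,g_j\rangle\ge\mathbf E\|x_t\|^2-Cn(1+t-j)^2\alpha_t.$$

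Averaging over $j$ with the weights of $M_t$ gives

$$\mathbf E\langle x_t,m_t/v_t\rangle\ge\delta^{-1}\mathbf E\|x_t\|^2-Cn(\alpha_t+\theta^t).$$

Insert this into the smoothness inequality for $f$ and sum over $t$.

**Part 2.** We first show that a strongly skewed noise has nonzero tilt. Such noise may violate the bound $G$, so we then pass to a nearly symmetric noise by analyticity.

Fix $s\in(\delta/\kappa,G)$. Let $y_j$ be i.i.d. signs with $\mathbf P(y_j=1)=\pi$, and put $\zeta_j=s(y_j-2\pi+1)$. Since $N_0^\infty$ ignores constants,

$$u=\max(sN_0^\infty(y),\delta),\qquad z=s(M_0^\infty(y)-2\pi+1).$$

The function $\phi(y)=1/\delta-1/u$ is nonnegative and does not depend on $\pi$. Since $\mathbf Ez=0$,

$$B(\pi):=\mathbf E[z/u]=-\mathbf E[z\phi].$$

The seminorm $N_0^\infty$ is convex in each entry. By Lemma 1(a), it is continuous on the cube in the product topology. So its supremum $\kappa$ is approached by sign sequences. As $s\kappa>\delta$, the function $\phi$ is positive on a cylinder set, and $\mathbf E\phi>0$ for every $\pi\in(0,1)$.

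By Lemma 1(a) with $c=-1$, there is a $k$ such that $\phi=0$ whenever the last $k$ signs all equal $-1$. On $\{\phi>0\}$ we therefore have

$$z\ge2s\big((1-\beta_1)\beta_1^k-\pi\big).$$

Hence $B(\pi)<0$ for all small $\pi>0$.

Next, let $\Psi$ be $\phi$ or $M_0^\infty\phi$. Changing entries older than the last $l$ changes $\Psi$ by at most $C\theta^l$. Telescoping gives $\Psi=\sum_{l\ge0}\Psi_l$, where $\Psi_l$ depends on $l$ signs and $|\Psi_l|\le C\theta^l$. Each $\mathbf E\Psi_l$ is a polynomial in $\pi$. For complex $\pi$, its modulus is at most $C\theta^l(|\pi|+|1-\pi|)^l$. The series thus converges locally uniformly in the ellipse $|\pi|+|1-\pi|<1/\theta$, which contains $[0,1]$.

So $B$ is analytic there and not identically zero, and its zeros are isolated. Choose $\pi$ with $B(\pi)\ne0$ close enough to $1/2$ that $G':=2s\max(\pi,1-\pi)<G$. Then $|\zeta_j|\le G'$. Reversing the sign of the noise if necessary, we have $\lambda>0$.

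Take

$$f(w)=\eta\sqrt{1+w^2},\qquad w_1=-1,\qquad\eta=\min\{\lambda/2,\ G-G',\ L\}.$$

All the hypotheses hold. Apply Lemma 5 with $h(w)=w$. Since $x_t+\lambda_t\ge\lambda/2-C\theta^t$, we get $w_{T+1}\le C-c_0\sqrt T+R$, with $c_0>0$ and $\mathbf ER=O(\log T)$. Thus $w_t\to-\infty$ in probability, and $\mathbf Ef'(w_t)^2\to\eta^2$.

It remains to check that $\mathbf Ef'(w_t)^2>0$ for each fixed $t$. The tilt is a weighted mean of $z$, so the positive value of the noise is at least $\lambda>\eta$. With positive probability all noise terms before time $t$ take this value. All the corresponding $g_j$ are then positive, so $w_t\le-1$.

**Part 3.** Alternating signs give $|M_t^\infty-M_{t-1}^\infty|=2(1-\beta_1)/(1+\beta_1)$ for all $t$, which proves the lower bound. For the upper bound, omit the superscript $\infty$ and expand the recursion for $M_t$:

$$\frac{\beta_1}{1-\beta_1}(M_t-M_{t-1})^2=(1-\beta_1)y_t^2+\beta_1M_{t-1}^2-M_t^2.$$

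Summing with the weights of $N_0^2$ gives

$$\frac{\beta_1}{1-\beta_1}N_0^2\le1-\beta_1-(1-\beta_2)\Big(M_0^2+(\beta_2-\beta_1)\sum_{k\ge1}\beta_2^{k-1}M_{-k}^2\Big),$$

with equality for sign sequences. This proves the upper bound.

If $\beta_2=\beta_1\ge1/2$, choose each sign $y_{-k}$ opposite to the partial sum $\sum_{j<k}\beta_1^jy_{-j}$. By induction, this sum has modulus at most $\beta_1^k/(1-\beta_1)$. Hence $M_0=0$, and the upper bound is attained. ∎

## D Proof of Theorem 3

The heavy tails enter the offset only through

$$\Xi_k=2^{-k}\sum_{t\in I_k}\rho_t\zeta_t/v_{t-1}.$$

For $k\ge3$, put $\Xi_k^*=\operatorname{med}(|\Xi_k|,|\Xi_{k-1}|,|\Xi_{k-2}|)$.

**Lemma 6.** $[\Xi_k^*]_2\le C\,2^{-k(p-1)/p}$.

*Proof.* Fix a coordinate. By Lemma 2(a), $P_k=2^{-k}\sum_{t\in I_k}(\rho_t/v_{t-1})^p$ is tame. Its summands are predictable, so we can stop the martingale defining $\Xi_k$ just before the partial sums of $P_k$ exceed a level $y$.

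The von Bahr–Esseen inequality [16] states that $\mathbf E|\sum_t\xi_t|^p\le2\sum_t\mathbf E|\xi_t|^p$ for martingale differences and $1\le p\le2$. Apply it conditionally to the stopped sum. Markov's inequality gives

$$\mathbf P\big(|\Xi_k|>r2^{-k(p-1)/p},\ P_k\le y\ \big|\ \mathcal F_{2^k-1}\big)\le2\sigma^pyr^{-p}.$$

If $\Xi_k^*>4r2^{-k(p-1)/p}$, then two of the three epochs exceed their respective thresholds. By successive conditioning, the probability of this is at most

$$3(2\sigma^pyr^{-p})^2+C_qy^{-q}$$

for every $q$. Take $y=r^{(p-1)/2}$ and $q=2(p+1)/(p-1)$. The bound becomes $Cr^{-p-1}$. This is integrable against $r\,dr$ on $[1,\infty)$ because $p>1$. ∎

**Lemma 7.** $[o_t-a_t\lambda_t]_2^2\le Ct^{-\nu}$.

*Proof.* The claim is immediate for $t<16$. Let $t\in I_{k+1}$ with $k\ge3$. A median of three numbers lies in every interval that contains two of them. So for any vector $b$,

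$$|o_t-b|\le\Xi_k^*+\max_{k-2\le l\le k}|\hat o_l+\Xi_l-b|.\tag{7}$$

The vector $\hat o_l+\Xi_l$ is the average of $m_j/v_j-x_j/v_{j-1}$ over $I_l$. It is tame by Lemma 2(a), which needs no bound on the offsets. Taking $b=0$ in (7) gives $[o_t]_2\le C$. Lemmas 3 and 5 are therefore available.

Now write

$$\frac{m_j}{v_j}-\frac{x_j}{v_{j-1}}=\frac{m_j-x_j}{v_j}+\Big(\frac{x_j}{v_j}-\frac{x_{j-1}}{v_{j-1}}\Big)-\frac{x_j-x_{j-1}}{v_{j-1}}.$$

Average over $I_l$ and estimate each term in the norm $[\cdot]_2$.

- By Lemma 3, the first term is within $C2^{-l/4}$ of $z_j/u_j$. The average of $z_j/u_j$ is within $C2^{-l/2}$ of $a\lambda$, by Lemma 2(c) and Lemma 4 with $\psi_j=1$ and $\eta_j=2^{-l}$.
- The second term telescopes, so its average has norm at most $C2^{-l}$.
- The third term has norm at most $C2^{-l/4}$, by (5) and (6).

Thus $[\hat o_l+\Xi_l-a\lambda]_2\le C2^{-l/4}$. Taking $b=a\lambda$ in (7), and using Lemmas 6 and 2(c), we obtain

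$$[o_t-a_t\lambda_t]_2^2\le C\big(t^{-1/2}+t^{-2(p-1)/p}\big).\qquad∎$$

Now apply Lemma 5 with $h=f$. Since $a_t/\rho_t\ge1/C$, Young's inequality gives, for every $k\le T$,

$$f(w_{k+1})-\inf f+\frac1C\sum_{t\le k}\alpha_t\|x_t\|^2\le Z,\tag{8}$$

where $Z=\Delta_0+R+C\sum_{t\le T}\alpha_t\|o_t-a_t\lambda_t\|^2$. By Lemma 7,

$$\mathbf EZ\le\Delta_0+Cn\Big(\sqrt Q+Q+\sum_{t\le T}\alpha_tt^{-\nu}\Big).\tag{9}$$

Together, (8) and (9) prove the theorem. ∎

## E Proof of Corollary 3

Normalize $\inf f=0$. Put $\Delta=1+f(w_1)$ and $\Lambda=2\Delta/\varepsilon$. Let $\tilde f=\varphi\circ f$, where

$$\varphi(0)=0,\qquad\varphi'(y)=\min\{1,(2-y/\Lambda)_+\}.$$

Smoothness gives $\|\nabla f\|^2\le2Lf$. Hence $\|\nabla\tilde f\|\le2\sqrt{L\Lambda}$, and $\nabla\tilde f$ is $5L$-Lipschitz by the product rule.

Run Algorithm 1 on $\tilde f$ with the same noise and $\alpha_t=\eta T^{\nu-1}$, where $\eta\le1$. Theorem 3 applies with $\alpha=1$. We have $Q\le\eta^2$ and $\sum_t\alpha_tt^{-\nu}\le2\eta$, so (9) gives $\mathbf EZ\le\Delta+Cn\eta$. Choose $\eta$ so that this is at most $2\Delta$. Then $Z<\Lambda$ with probability at least $1-\varepsilon$.

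On this event, (8) keeps every iterate in $\{f<\Lambda\}$, where $\tilde f=f$. The runs on $f$ and $\tilde f$ therefore coincide, and (8) gives

$$\frac1T\sum_{t\le T}\|\nabla f(w_t)\|^2\le\frac{C\Lambda}{\eta}\,T^{-\nu}.\qquad∎$$

## F Proof of Theorem 4

We adapt the two-point argument for mean estimation [15]. Let $\pi=1/(2T)$ and $\epsilon=\frac12\pi^{(p-1)/p}$. Let $U_t$ be uniform on $[-1,1]$ and let $J_t$ be Bernoulli with mean $\pi$, all independent. Define

$$f_\pm(w)=\sqrt{1+w^2}\pm\epsilon w,\qquad\zeta_t^\pm=U_t\pm\epsilon(J_t/\pi-1).$$

Both functions are nonnegative and $1$-smooth, with $f_\pm(0)=1$ and $|f_\pm'|\le2$. The noise has mean zero and density at most $1/2$. Its $L^p$ norm is at most $2$, because

$$\mathbf E|\epsilon(J_t/\pi-1)|^p\le\epsilon^p(1+\pi^{1-p})\le1.$$

A query at $w$ returns $w/\sqrt{1+w^2}+U_t\pm\epsilon J_t/\pi$. Couple the two runs by using the same $U_t$, $J_t$ and internal randomness. With probability at least $1/2$, all $J_t$ vanish, and the two runs return the same $\hat w$.

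For every $w$ we have $f_+'(w)^2+f_-'(w)^2\ge2\epsilon^2$. The two expected squared gradients therefore sum to at least $\epsilon^2$. One of them is at least $\epsilon^2/2=\frac18(2T)^{-2(p-1)/p}$. ∎
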